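# The Price of an Unknown Distance to the Optimum in Synchronization Interval Control for Latency-Constrained Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The best synchronization interval for decentralized federated learning (FL) under a deadline depends on the distance from the initial model to the optimum. A recent controller guesses this distance and corrects the resulting interval by a hand-tuned factor. This paper determines how much is lost without such tuning. We consider smooth convex losses, exact gradients, a known bound on gradient divergence, and a sufficiently long time window. Let $\Lambda$ be the ratio of synchronization time to local step time, and let $J=\ln\Lambda/\ln\ln\Lambda$. For controllers that may roll training back $r$ times, put $m=\min\{r+1,\lfloor\ln J\rfloor\}$. We give a controller whose excess loss is within a factor $O(\sqrt{mJ^{1/m}})$ of the guarantee of a tuned interval, for every symmetric synchronization matrix with a spectral gap. For large $\Lambda$, we prove a matching lower bound for randomized controllers that observe all current models, losses and gradients. It holds on every vertex-transitive network whose mixing rate is set by its second largest eigenvalue, with learning rates capped at the inverse smoothness. On these networks the price is $\Theta(\sqrt{\log\Lambda/\log\log\Lambda})$ without rollback and $\Theta(\sqrt{\log\log\Lambda})$ with unlimited rollbacks.

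**INDEX TERMS** Federated learning, latency-constrained, synchronization interval, lower bounds, parameter-free optimization.

## I. INTRODUCTION

In geo-decentralized FL, edge servers alternate between local training and averaging with their neighbors. When training must end by a deadline, the synchronization interval decides how the available time is spent. Short intervals use it up on communication, and long intervals let the local models drift apart.

Chen et al. [1] choose the interval by minimizing a convergence bound whose parameters are estimated during training. One parameter, the distance $\varpi$ to the optimal model, cannot be measured. They substitute a guess and multiply the computed interval by a correction factor found through repeated runs. The factor is 1.8, 2 and 9 on their three datasets.

A sharper bound or richer measurements might be expected to make this factor unnecessary, particularly when gradients are exact. We show that, in the worst case, no controller that sees only the ongoing run stays within a constant factor of a tuned interval. We also find the exact order of the loss. It depends on a resource absent from [1], namely the number of times that training may return to an earlier state.

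Our contributions, all for smooth convex losses with exact gradients and bounded divergence, are the following.

- We prove a lower bound for adaptive, randomized interval controllers with at most $r$ rollbacks, on vertex-transitive networks and for large $\Lambda$ (Theorem 1). It covers the controller of [1] with any correction factor fixed in advance, and the factor lost does not shrink as the window grows.
- We design a controller that matches this bound for every $r$, up to an absolute constant (Theorem 2). It needs bounds on the divergence and the mixing rate, but no information about $\varpi$.
- We show that the tradeoff is that of the egg-dropping search problem. In particular, a single rollback reduces the price to the order of its square root.

Section II reviews earlier work, and Section III defines the problem. Section IV states the lower bound, and Section V gives the controller. Section VI lists the limitations, and Section VII concludes. Proofs are in the Appendix.

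## II. RELATED WORK

### A. SYNCHRONIZATION INTERVALS IN FEDERATED LEARNING

Wang et al. [2] select intervals from a convergence bound under a resource budget, using a manually chosen control parameter. Decentralized controllers appear in [1], [3]. Convergence rates and lower bounds for local gradient methods are developed in [4]–[7], where the method is tuned with knowledge of the problem constants. These results therefore do not measure the cost of tuning. Our construction borrows one idea from Patel et al. [6]: nearly parallel valleys in the local losses limit the progress of a round, however long it is.

### B. PARAMETER-FREE OPTIMIZATION

The closest work concerns step sizes on a single machine. In this subsection, $\Lambda$ denotes the multiplicative uncertainty in the initial distance.

Carmon and Hinder [8] bisect over step sizes with restarts, at a cost of $O(\sqrt{\log\log\Lambda})$ for exact gradients. They use the distance traveled as a certificate, as does [9]. Our controller adapts that certificate.

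Without restarts, Mishchenko and Defazio [10] obtain a factor $O(\sqrt{\log\Lambda})$. They also give noiseless lower bounds, in which the uncertainty is allowed to grow at least exponentially with the number of steps. Such bounds leave open whether any factor is lost when $\Lambda$ is fixed and the budget grows.

Carmon and Hinder [11] introduced the price of adaptivity and proved lower bounds for stochastic optimization, one of them by a reduction from noisy binary search. Their bounds rely on gradient noise. Ours is also a reduction from search, but data heterogeneity makes the comparisons costly without any noise. The cost of an unknown horizon is a different question, studied for gradient descent in [12].

**TABLE 1.** Cost of not knowing the distance to the optimum.

| Work | Setting | Rollbacks | Factor lost |
|---|---|---|---|
| [1], [2] | Intervals | None | Tuned by hand |
| [10] | Step sizes, exact gradients | None | $O(\sqrt{\log\Lambda})$ |
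| [8] | Step sizes, exact gradients | Unlimited | $O(\sqrt{\log\log\Lambda})$ |
| This paper | Intervals, exact gradients | Any number $r$ | $\Theta(\sqrt{mJ^{1/m}})$ |

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. DECENTRALIZED LEARNING MODEL

There are $N\ge2$ servers with losses $F_i$, and the global loss is $F=\frac1N\sum_iF_i$. All local models start at $w(0)$. Training consists of two operations, each performed by all servers together:

$$\text{local step: } w_i\leftarrow w_i-\gamma\nabla F_i(w_i),\qquad \text{synchronization: } w_i\leftarrow\sum_j a_{ij}w_j. \tag{1}$$

The matrix $A=[a_{ij}]$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N$. We assume $\alpha=\max\{|\lambda_2|,|\lambda_N|\}<1$.

### B. CONTROL WITHIN A TIME WINDOW

A local step takes time $L$, a synchronization takes time $Y$, and the total may not exceed $Z$. Put

$$\Lambda=Y/L,\qquad K=\lfloor Z/(6Y)\rfloor ,$$

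and assume $\Lambda\ge16$ and $K\ge1$. As in [1], reports to the coordinator take no time.

*Definition 1 (Controller):* A controller with $r$ rollbacks repeatedly chooses one of four actions:

1. a local step, with a common learning rate in $(0,\gamma]$;
2. a synchronization;
3. a *rollback*, at most $r$ times, which restores the whole network to an earlier state without refunding the time spent;
4. stopping, with arbitrary outputs $\hat w_1,\dots,\hat w_N$.

In each state, it observes all local models. It also observes the value and gradient of every $F_i$ at every convex combination of the current local models. It remembers all observations and may be randomized.

The procedure of [1] is a controller with $r=0$. The *history* of a state is the sequence of local steps and synchronizations that leads to it from $w(0)$, omitting branches that were rolled back.

### C. PROBLEM FORMULATION

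Let $w^*$ be the minimizer of $F$ nearest to $w(0)$, and let $\varpi=\|w(0)-w^*\|$. The excess loss of the outputs is

$$E=\frac1N\sum_iF(\hat w_i)-F(w^*).$$

Proposition 1 below gives a guarantee $U$ that a fixed interval attains, up to a factor $3/2$, when $\varpi$ is known. The *price* $P_r$ is the infimum of the numbers $P$ for which some controller with $r$ rollbacks, not given $\varpi$, achieves $E\le PU$ with probability at least $1/2$ on every instance satisfying Assumptions 1 and 2. We express it through

$$J=\frac{\ln\Lambda}{\ln\ln\Lambda},\qquad m=\min\{r+1,\lfloor\ln J\rfloor\},\qquad \Pi=mJ^{1/m}. \tag{2}$$

The function $xJ^{1/x}$ decreases on $[1,\ln J]$, so $e\le\Pi\le J\le\ln\Lambda$.

## IV. CONVERGENCE ANALYSIS

### A. ASSUMPTIONS AND METRICS

*Assumption 1:* Each $F_i$ is convex and $\beta$-smooth, $\gamma\le1/\beta$, and $F$ has a minimizer.

*Assumption 2:* We have $\|\nabla F_i(w)-\nabla F(w)\|\le\varphi_i$ for all $w$, and $\frac1N\sum_i\varphi_i^2\le\varphi^2$ for a known $\varphi>0$.

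Chen et al. use the mean of the $\varphi_i$, which agrees with the root mean square when the $\varphi_i$ are equal. Heterogeneity and topology enter our bounds through

$$\sigma=\varphi/\sqrt{1-\alpha}.$$

With $\bar w=\frac1N\sum_iw_i$, we track three quantities:

$$V=\frac1N\sum_i\|w_i-w^*\|^2,\quad C^2=\frac1N\sum_i\|w_i-\bar w\|^2,\quad D^2=\frac1N\sum_i\|w_i-w(0)\|^2 .$$

The coordinator can compute $D$ from one scalar per server.

### B. CONVERGENCE BOUNDS

A *block* $(\tau,n)$ consists of $n$ rounds, each made of $\tau$ local steps at rate $\gamma$ followed by a synchronization. The *block average* of a server is the mean of its $\tau n$ models obtained just after these local steps.

*Lemma 1:* Under Assumptions 1 and 2, the excess loss $E$ of the block averages satisfies

$$V_{\rm end}+2\gamma\tau nE\le V_{\rm start}+2\gamma^2\sigma^2\tau^2n+\frac{2\gamma\tau\varphi\,C_{\rm start}}{1-\alpha}. \tag{3}$$

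If no interval in the history exceeds $\tau$, then $C\le\gamma\tau\varphi/(1-\alpha)$ throughout, and the last term can be omitted.

*Proposition 1 (Tuned interval):* Under Assumptions 1 and 2, let

$$U=\gamma\sigma^2+\frac{\sigma\varpi}{\sqrt K}+\frac{\varpi^2}{\gamma\Lambda K}. \tag{4}$$

There is an interval $\tau$, depending on $\varpi$, such that the block $(\tau,K)$ fits in the window and its averages satisfy $E\le\frac32U$.

*Proof:* Both statements are proved in Appendix A. ∎

Call $A$ *vertex-transitive* if the permutations of the servers that preserve $A$ act transitively.

**Theorem 1 (Lower bound):** There is an absolute constant $\Lambda_0$ with the following property. Let $A$ be vertex-transitive with $\alpha=\lambda_2$. Suppose that $\beta=1/\gamma$, $\Lambda\ge\Lambda_0$ and $(1-\alpha)K\ge9\Pi$. Then, for every controller with $r$ rollbacks, there are $\varphi$-Lipschitz losses on $\mathbb R^{N+2}$, satisfying Assumptions 1 and 2 with all $\varphi_i=\varphi$, on which

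$$E\ \ge\ F\Big(\frac1N\sum_i\hat w_i\Big)-F(w^*)\ \ge\ 5\cdot10^{-5}\sqrt\Pi\;U$$

with probability at least $9/10$.

*Proof:* The proof is in Appendix B. ∎

The network condition holds for exact averaging. It also holds for rings, tori and hypercubes with equal link weights and self-weight at least $1/2$.

### C. ANALYSIS OF THE LOWER BOUND

*1) Role of Data Heterogeneity.* The hard instances differ only in the scale of $\varpi$, which takes about $J/4$ values. Long intervals carry the model outward, but the accompanying drift pushes it uphill, into a region where all instances look the same. Descending again takes on the order of $K/\Pi$ synchronizations. Only then does the controller learn whether its current scale is too small, about right, or too large.

*2) Role of Rollbacks.* The outward motion cannot be undone by training within the window. After an overshoot, a smaller scale can be tried only by rolling back. The controller thus faces the egg-dropping problem [13] with $r+1$ eggs.

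*3) Role of the Correction Factor.* On the instance in Theorem 1, a fixed interval achieves $\frac32U$. Hence no improvement of the bound or the estimators in [1] can bring the controller within a constant factor of the best fixed interval on all instances.

## V. DESIGN OF AN OPTIMAL INTERVAL CONTROLLER

### A. TESTING A CANDIDATE INTERVAL

Define

$$k=\lceil\sqrt{5\Pi}\,\rceil,\quad n=\lfloor K/k^2\rfloor,\quad M=1+\lfloor\log_k\Lambda\rfloor,\quad d=\lceil(M+1)^{1/m}\rceil,$$

$$\tau_l=\lfloor\Lambda k^{\,l-M}\rfloor,\qquad R_l=\gamma\sigma\tau_l\sqrt n\qquad(0\le l\le M).$$

Then $\tau_0=0$, $\tau_1\ge1$, $\tau_M=\lfloor\Lambda\rfloor$, and

$$k\tau_l\le\tau_{l+1}<k(\tau_l+1). \tag{5}$$

A *test* at level $l$ runs the block $(\tau_l,n)$. It *passes* if $D>4R_l$ at the end. In the algorithm below, a pass proves that $\varpi>R_l$. A failure proves that the block averages are accurate unless $\varpi$ is much smaller than $R_l$.

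### B. INTERVAL CONTROL ALGORITHM

The controller searches for a passing level next to a failing one, fixing one base-$d$ digit at a time. Adjacent intervals differ by a factor of about $k$, so the search may overshoot by that much. A final block, about $k^2$ times as many rounds as a test, absorbs the overshoot without a rollback. This coarse spacing is what replaces $\log\Lambda$ by $\log\Lambda/\log\log\Lambda$.

**Algorithm 1** Interval search at the coordinator

1. Set $lo=0$ and $hi=M+1$.
2. For $i=m-1,\dots,0$, repeat the following while $lo+d^i<hi$:
   - Test level $l=lo+d^i$ from the current state.
   - If it passes, set $lo=l$.
   - If it fails, set $hi=l$ and let the servers store their block averages, replacing any stored earlier. If also $i>0$, roll back to $w(0)$.
3. Put $\tau'=\tau_{lo}+1$ and $R'=\gamma\sigma\tau'\sqrt K$. Run the block $(\tau',K)$.
4. If $D>5R'$ and $hi\le M$, output the stored averages. Otherwise output the averages of the last block.

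**Theorem 2 (Upper bound):** Let Assumptions 1 and 2 hold, let $A$ be any matrix as in Section III-A, and suppose $(1-\alpha)K\ge9\Pi$. Algorithm 1 meets the deadline, uses at most $r$ rollbacks, and achieves

$$E\le4\gamma\sigma^2+24\sqrt\Pi\,\frac{\sigma\varpi}{\sqrt K}+\frac{4\varpi^2}{\gamma\Lambda K}\le24\sqrt\Pi\;U .$$

Each server reports at most $5\Pi+1$ scalars in total.

*Proof:* The proof is in Appendix C. ∎

*Corollary 1:* Under the conditions of Theorem 1, $P_r=\Theta(\sqrt{mJ^{1/m}})$, with constants independent of $r$, the network and the deadline.

**TABLE 2.** The price under the conditions of Theorem 1.

| Rollbacks | Order of $P_r$ |
|---|---|
| $0$ | $(\log\Lambda/\log\log\Lambda)^{1/2}$ |
| $1$ | $(\log\Lambda/\log\log\Lambda)^{1/4}$ |
| Any fixed $r$ | $(\log\Lambda/\log\log\Lambda)^{1/(2r+2)}$ |
| At least $\ln\ln\Lambda$ | $(\log\log\Lambda)^{1/2}$ |

## VI. SCOPE OF THE RESULTS

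The results are theoretical, and we report no experiments. The constants are not optimized, and $\Lambda_0$ is very large. Theorem 1 therefore identifies a growth rate and gives no numerical bound for realistic $\Lambda$.

The lower bound concerns control of the operations in (1). It does not cover methods that change the update rule or probe the losses at arbitrary points. We have not proved it for networks without symmetry. The upper bound requires $\varphi$ and $\alpha$, and we leave open the additional cost of an unknown $\varphi$.

## VII. CONCLUSION

For smooth convex losses on the networks of Theorem 1, the hand tuning in interval control can be removed at a worst-case cost of order $\sqrt{mJ^{1/m}}$, and at no smaller order. The cost is present with exact gradients and arbitrarily long windows. It depends only on the ratio of communication time to computation time and on the number of rollbacks.

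## APPENDIX

### A. PROOF OF LEMMA 1 AND PROPOSITION 1

Let $w_i^+=w_i-\gamma\nabla F_i(w_i)$. Smoothness and convexity give

$$F_i(w_i^+)\le F_i(w^*)+\langle\nabla F_i(w_i),w_i-w^*\rangle-\frac\gamma2\|\nabla F_i(w_i)\|^2=F_i(w^*)+\frac{\|w_i-w^*\|^2-\|w_i^+-w^*\|^2}{2\gamma}.$$

The functions $F-F_i$ are $\varphi_i$-Lipschitz and sum to zero. Subtracting their values at $\bar w^+$ and applying Cauchy–Schwarz gives $\frac1N\sum_i(F-F_i)(w_i^+)\le\varphi C^+$. Hence

$$V^++2\gamma\Big(\frac1N\sum_iF(w_i^+)-F(w^*)\Big)\le V+2\gamma\varphi C^+. \tag{6}$$

A local step applies the common nonexpansive map $w\mapsto w-\gamma\nabla F(w)$, plus a perturbation of root mean square at most $\gamma\varphi$. Since $C^2=\frac1{2N^2}\sum_{i,j}\|w_i-w_j\|^2$, it follows that $C^+\le C+\gamma\varphi$. A synchronization does not increase $V$ and multiplies $C$ by at most $\alpha$.

During round $t=0,\dots,n-1$ of the block, therefore,

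$$C\le\alpha^tC_{\rm start}+\gamma\tau\varphi/(1-\alpha).$$

If no interval in the history exceeds $\tau$, the same recursion started at $w(0)$ gives $C\le\gamma\tau\varphi/(1-\alpha)$. Summing (6) and using convexity of $F$ proves Lemma 1.

For a single block $(\tau,K)$, Lemma 1 gives $E\le\varpi^2/(2\gamma\tau K)+\gamma\sigma^2\tau$. Let $\tau$ be the least positive integer that is at least $\min\{\Lambda,\varpi/(\gamma\sigma\sqrt K)\}$. Then $E\le\frac32U$. Since $\tau\le2\Lambda$, the block takes time at most $3KY\le Z$. ∎

### B. PROOF OF THEOREM 1

The substitution $F_i\mapsto\gamma\varphi^2F_i((w-w(0))/(\gamma\varphi))$ scales $E$ and $U$ equally. We may thus take $\gamma=\beta=\varphi=1$ and $w(0)=0$. Put $\nu=1-\lambda_2\in(0,1]$, so that $\sigma=\nu^{-1/2}$. Choose $\Lambda_0$ so that $J\ge10^7$. Since $K\ge6$, every run contains at most $Z/Y\le7K$ synchronizations.

**1) The instances.** Set

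$$g=10^{-3}\sqrt{\frac{\Pi}{\nu K}},\qquad b=\frac2g,\qquad s=\frac g{\ln\Lambda},\qquad \kappa=(\ln\Lambda)^2,$$

$$J'=\lfloor J/4\rfloor,\qquad B_j=\kappa^{2j}\sigma\sqrt K\quad(1\le j\le J').$$

Then $g\le10^{-3}$ and $b\le2000\,\sigma\sqrt K$, so

$$\max\{300b,\ \sigma\sqrt K\}\le B_j\le\Lambda\sigma\sqrt K. \tag{7}$$

Define the convex function

$$c_j(u)=\frac g\kappa\max_{\kappa B_j\le a\le\kappa B_{J'}}\Big[u\Big(1+\ln\frac a{B_1}\Big)-a\Big].$$

The maximizer is the point of the interval nearest to $u$, and $c_j'(u)=(g/\kappa)(1+\ln(a/B_1))$ at that point. This gives three properties.

- **(P1)** We have $0<c_j'\le s$ and $c_j(0)=-gB_j$. Hence $c_j(u)\le-gB_j+su_+$, where $u_+=\max\{u,0\}$.
- **(P2)** For $u\ge\kappa B_j$, we have $c_j(u)=c_1(u)>0$ and $c_j'(u)=c_1'(u)$.
- **(P3)** The function $c_j$ is affine for $u\le\kappa B_j$, and $c_j'$ is $g$-Lipschitz.

Let $S$ be the convex function with $S(0)=0$ and $S'(x)=\min\{1,x_+\}$. It satisfies

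$$\max\{0,\ x/2-1/8,\ x-1/2\}\le S(x)\le x_+. \tag{8}$$

By transitivity, the orthogonal projector onto the $\lambda_2$-eigenspace of $A$ has constant diagonal. Its normalized columns $\psi_i\in\mathbb R^N$ therefore satisfy

$$\|\psi_i\|=1,\qquad\sum_i\psi_i=0,\qquad\sum_{i'}a_{ii'}\psi_{i'}=(1-\nu)\psi_i.$$

Write $w=(u,v,z)\in\mathbb R\times\mathbb R\times\mathbb R^N$. Instance $j$ has losses $F_i=G_j+H_i$, where

$$G_j=gv+S\big(c_j(u)-gv\big),\qquad H_i=-\tfrac12\langle\psi_i,z\rangle+\tfrac12S\big(\langle\psi_i,z\rangle-4g(u+v)\big).$$

These functions are convex, because $S$ is convex and nondecreasing. The smoothness constant of $F_i$ is at most $2g^2+g+\frac12(1+32g^2)\le1$. Moreover, $\|\nabla G_j\|\le g$ and $\|\nabla H_i\|\le\frac12$. Thus each $F_i$ is 1-Lipschitz and has divergence at most 1.

*Lemma 2:* On instance $j$, every $w=(u,v,z)$ with $u\notin[B_j/3,\kappa B_j]$ satisfies $F(w)-F(w^*)\ge5\cdot10^{-5}\sqrt\Pi\,U$.

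*Proof:* Write $B=B_j$ and $c'=c_j'(0)$. Put $q=g/(g+c')$ and $p=(1-q)/2$, and consider the point

$$u=\frac{gB+q-p/4}{g+c'},\qquad v=-u-\frac p{4g},\qquad z=0.$$

Since $gB\ge600$, its norm is at most $2B$, so (P3) applies. At this point the arguments of $S$ in $G_j$ and $H_i$ are $q$ and $p$, both in $(0,1)$. Consequently

$$\nabla F=\big(qc'-2gp,\ g(1-q)-2gp,\ 0\big)=0.$$

Hence $F$ has a minimizer and $\varpi\le2B$. By (7), $U\le7\sigma B/\sqrt K$. Also, by (8) and (P1),

$$F(w^*)\le F(B,-B,0)\le-gB+sB\le-0.9gB.$$

For any $w$, Jensen's inequality gives $F(w)\ge G_j+\frac12S(-4g(u+v))$. With (8), this yields both

$$F(w)\ge-gu-\tfrac1{16}\qquad\text{and}\qquad F(w)\ge c_j(u)-\tfrac12 .$$

The first bound gives $F(w)\ge-gB/2$ when $u<B/3$. The second, with (P2), gives the same when $u>\kappa B$. The excess loss is then at least

$$0.4gB=4\cdot10^{-4}\sqrt\Pi\,\sigma B/\sqrt K\ge5\cdot10^{-5}\sqrt\Pi\,U.\qquad∎$$

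The intervals $[B_j/3,\kappa B_j]$ are disjoint. A given output can therefore beat the claimed bound on at most one instance.

**2) The dynamics.** By induction, every state has the form $w_i=(u,v,\zeta\psi_i)$ with common scalars $u,v,\zeta$. A synchronization multiplies $\zeta$ by $1-\nu$ and leaves $u,v$ unchanged. A local step at rate $\eta\le1$ produces the increments

$$\Delta\zeta=\tfrac\eta2(1-p),\qquad\Delta u=\eta\big(2gp-qc_j'(u)\big),\qquad\Delta v=\eta\big(2gp-g(1-q)\big), \tag{9}$$

where now $p=S'(\zeta-4g(u+v))$ and $q=S'(c_j(u)-gv)$.

For a consecutive part of a history, let $I$ be the sum of $\eta(1-p)$ over its local steps. By (9) and (P1), the total changes over that part satisfy

$$\Delta u\ge-sI,\qquad\Delta(v-u/2)\ge-gI. \tag{10}$$

Let $u_{\max}\ge0$ be the largest value of $u$ along the history of a state, including the state itself. The *scale* of the state is $R=\max\{b,u_{\max}\}$.

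*Lemma 3:* Every state satisfies

- (a) $0\le\zeta\le13gR$;
- (b) $u\ge u_{\max}-R/10$;
- (c) $-b-u\le v\le u+b$.

Moreover, any final part of its history that contains $t$ synchronizations has

$$I\le26gR(1+\nu t). \tag{11}$$

*Proof:* We use induction along the history. All claims hold initially.

A synchronization preserves (a). A local step raises $\zeta$ only if $\zeta<4g(u+v)+1\le12gR+1$, where we used (c). The rise is at most $1/2$, and $gR\ge2$, so (a) persists.

Over a final part of the history, the local steps raise $\zeta$ by $I/2$ in total. Each synchronization lowers it by at most $13gR\nu$. Together with (a), this proves (11).

Apply (10) and (11) from the state at which $u_{\max}$ was attained. Since $\nu K\ge1$,

$$u_{\max}-u\le26sg(1+7\nu K)R\le208\cdot10^{-6}\,\frac{\Pi}{\ln\Lambda}\,R\le R/10.$$

This proves (b), which implies $u\ge-b/10$.

It remains to check (c) after a local step. By (9), $\Delta(u+v)\ge\eta g(4p-1)$. If $u+v\le-1/(4g)$, then $p=1$ and the sum increases. Otherwise it stays above $-1/(4g)-g\ge-b$.

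Finally, $v-u$ decreases when $q=0$. When $q>0$, we have $gv<c_j(u)\le su_+$, so $v-u\le b/10$ before the step. The step raises $v-u$ by at most $s<b/2$. ∎

Call a state *informative* if $R\ge B_1/3$ and $v<R/8$. Put $t_0=1/(260\nu g^2)$.

*Lemma 4:* The history of an informative state of scale $R$ contains more than $t_0$ synchronizations performed at scales in $(R/20,R]$.

*Proof:* By (7), $R\ge100b$. Consider the last state in the history whose scale is at most $R/20$. At that state, (c) gives

$$v-u/2\ge-b-3u/2\ge-R/8.$$

Synchronizations do not change the scale, so all later ones occur at scales in $(R/20,R]$. If there were at most $t_0$ of them, (11) would give $gI\le26g^2R+R/10\le R/5$. At the informative state, $u\ge0.9R$ by (b). Then (10) would give

$$v\ge0.45R-R/8-R/5=R/8,$$

a contradiction. ∎

**3) Reduction to search.** All current local models share the coordinates $(u,v)$. The observations in a state, and the effect of a step from it, thus depend on $j$ only through the value and gradient of $G_j$ at $(u,v)$.

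The value and gradient equal those of $gv$ whenever $c_j(u)\le gv$. By (P1), this happens in two cases:

- If $v\ge R/8$, then $c_j(u)\le sR\le gv$.
- If $B_j>3R$, then $c_j(u)\le-2gR\le gv$, using (c).

In particular, a state that is not informative gives the same observations on all instances.

Define the *level* of a state as the largest $l\le J'$ with $B_l\le3R$, or $0$ if there is none. Consider an informative state of level $l$. If $j>l$, the second case above applies. If $j<l$, then $u\ge0.9R\ge0.3B_l\ge\kappa B_j$. By (P2), $G_j$ then has the same value and gradient as $G_1$.

The observations are therefore determined by the answer to one query: is $j<l$, $j=l$, or $j>l$?

By Lemma 4 and $\kappa^2\ge20$, a query at level $l$ requires more than $t_0$ synchronizations at levels $l-1$ or $l$. Each synchronization in the run counts toward at most two levels. The number of distinct levels queried is thus at most

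$$Q=\lfloor14K/t_0\rfloor\le0.00364\,\Pi .$$

**4) Counting.** Fix the random choices of the controller. Record the answers to its queries as a string over $\{<,=,>\}$, omitting any answer implied by earlier ones. The string has length at most $Q$ and determines the whole run, including the output. No complete string is a proper prefix of another.

The rollbacks divide the run into at most $r+1$ segments, and the level never decreases within a segment. After an answer $<$, all further answers in that segment are implied. After an answer $=$, all further answers in the run are implied. Each string therefore has at most $r+1$ symbols other than $>$, and $=$ can only come last.

Replace a final $=$ by $<$, and pad with $>$ to length $Q$. This map is injective on the strings without $=$, because none is a prefix of another. It is also injective on the strings with $=$, because the last $<$ marks their end. The number of strings is thus at most $2W$, where

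$$W=\sum_{i\le r+1}\binom Qi .$$

If $Q<m$, then $W\le2^m\le J^{\ln2}\le J/100$.

If $Q\ge m$, then $J^{1/m}>274>e^2$. This rules out $m=\lfloor\ln J\rfloor$, so $m=r+1$. The standard bound on binomial sums now gives

$$W\le(eQ/m)^m\le(0.01)^mJ\le J/100.$$

There are thus at most $J/50$ different outputs. By Lemma 2, each succeeds on at most one of the $J'\ge J/5$ instances. Averaging over the random choices, some instance has success probability at most $1/10$. The first inequality of the theorem follows from convexity. ∎

### C. PROOF OF THEOREM 2

**1) Resources.** We have $2\le k\le3\sqrt\Pi$. The hypothesis then gives $(1-\alpha)K\ge k^2$, and hence $n\ge K/(2k^2)$.

Iteration $i$ of the search starts with $hi-lo\le d^{i+1}$ and ends with $hi-lo\le d^i$. It makes at most $d-1$ tests, and a failure ends it. The search therefore uses at most $m-1\le r$ rollbacks and ends with $hi=lo+1$.

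Since $\ln k\ge(\ln J)/(2m)\ge(\ln\ln\Lambda)/(4m)$, we have $M+1\le2+4mJ\le5mJ$. The number of tests is at most

$$m(d-1)\le m(5mJ)^{1/m}\le5\Pi\le k^2 .$$

Each test and the final block require one report per server. There are at most $2K$ rounds in total, each with interval at most $2\Lambda$. They take time at most $6KY\le Z$.

**2) Tests.** The triangle inequality gives $|D-\varpi|\le\sqrt V$, so

$$D\le\varpi+\sqrt V,\qquad V\ge\varpi^2-2\varpi D. \tag{12}$$

Along any history, the tested levels strictly increase. We may thus apply Lemma 1 to each test without its last term. By (5) and $E\ge0$, a test at level $l$ ends with

$$V+2\gamma\tau_lnE\le\varpi^2+2\sum_{l'\le l}R_{l'}^2\le\varpi^2+3R_l^2. \tag{13}$$

By (12), $D\le2\varpi+2R_l$, so a pass implies $\varpi>R_l$. In particular $R_{lo}\le\varpi$, which also holds when $lo=0$.

If the test fails, then $V\ge\varpi^2-8\varpi R_l$. Since $\gamma\tau_ln=R_l\sqrt n/\sigma$, inequality (13) gives

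$$E\le\sigma(1.5R_l+4\varpi)/\sqrt n. \tag{14}$$

**3) The final block.** Every level $l\le\min\{hi,M\}$ satisfies $\tau_l\le k\tau'$ by (5), and hence $R_l\le R'$. Only such levels occur in the history of the final block. By (13) and Lemma 1, the block starts with

$$V\le\varpi^2+3R'^2,\qquad C\le\gamma k\tau'\varphi/(1-\alpha).$$

The last term of (3) is then at most $2kR'^2/((1-\alpha)K)\le2R'^2$. Writing $E'$ for the excess loss of the final block averages, we obtain

$$V+2\gamma\tau'KE'\le\varpi^2+7R'^2. \tag{15}$$

We also have

$$R'=\gamma\sigma\sqrt K+R_{lo}\sqrt{K/n}\le\gamma\sigma\sqrt K+\sqrt2\,k\varpi .$$

If $D\le5R'$, the algorithm outputs the final averages. By (12) and (15),

$$E'\le\frac{\sigma(3.5R'+5\varpi)}{\sqrt K}\le4\gamma\sigma^2+\frac{8k\sigma\varpi}{\sqrt K}.$$

Now suppose $D>5R'$. Inequalities (12) and (15) give $D\le2\varpi+3R'$, so $\varpi>R'$. There are two cases.

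- If $hi\le M$, the output comes from the failed test at level $hi$. Since $R_{hi}\le R'<\varpi$, inequality (14) gives $E\le5.5\,\sigma\varpi/\sqrt n\le8k\sigma\varpi/\sqrt K$.
- If $hi=M+1$, the output comes from the final block, and $\tau'>\Lambda$. Then (15) gives $E'\le4\varpi^2/(\gamma\Lambda K)$.

In every case, $k\le3\sqrt\Pi$ yields the stated bound. ∎
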